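\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{result}{Main Results}
\def\R{\mathbb R}
\def\DD{\mathbb D}
\def\sD{\mathsf D}
\def\mcb{\mathscr B}
\def\mcg{\mathscr G}
\def\mch{\mathscr H}
\def\mcj{\mathscr J}
\def\mck{\mathscr K}
\def\mcm{\mathscr M}
\def\mcr{\mathscr R}
\def\mct{\mathscr T}
\def\p{\partial}
\def\la{\lambda}
\def\La{\Lambda}
\def\eps{\epsilon}
\def\vp{\varphi}

\begin{document}
\title{Learning a semilinear wave equation from one random source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of the wave speed and a polynomial nonlinearity in a wave equation on $\R^3$ from a single training example. The example consists of one small Gaussian source of finite smoothness, acting on an arbitrarily small ball, and the wave recorded on that ball. We assume that the medium is known on the ball, that sufficiently many of its derivatives are bounded a priori, and that its cubic coefficient does not vanish. Nothing is assumed about the geodesics. We prove that, almost surely, the example determines the coefficients in the whole causal diamond, with a H\"older exponent that tends to one with the smoothness. We also prove that the least squares cost with weight $e^{-\beta t}$ has no spurious stationary points in the a priori class when $\beta$ is large. Projected gradient descent for the iteration network of Uhlmann and Wang therefore reconstructs the medium from every initial guess in the class, at a polynomial rate, up to noise and approximation errors. The constants and the threshold for $\beta$ are not explicit.
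\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}
This paper concerns the equation
\begin{equation}\label{eqnon}
\begin{gathered}
(\p_t^2+c^2(x)\Delta)u+F(t,x,u)=f(t,x),\quad t<T,\ x\in\R^3,\\
u=0\ \text{ for } t\le 0,\qquad F(t,x,u)=\sum_{k=2}^d a_k(t,x)u^k,
\end{gathered}
\end{equation}
where $\Delta=-\sum\p_{x^i}^2$ and $d\ge3$. The source acts, and the wave is recorded, in $V=(0,T)\times\omega$, where $\omega$ is a ball. The unknown is the medium $\theta=(c^2,a_2,\dots,a_d)$. The record depends on $\theta$ only in the causal diamond, that is, at the points which can receive a signal from $V$ and send one back.

Uhlmann and Wang \cite{UW} proposed to solve this inverse problem by training a network whose layers imitate wave propagation and interaction, and whose parameters represent $\theta$. The sources in the training set are meant to be general, rather than designed probes. Their theorems concern the existence of parameters that reproduce the data, and they leave the optimization problem open. Three questions remain. Must parameters that fit the training data be close to the medium? How many examples are needed? Does gradient descent find such parameters? We answer all three for a class of media.

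For linear equations with time independent coefficients, the boundary control method gives uniqueness, see \cite{KKL}. In general geometry it leads to stability estimates of logarithmic type, see \cite{BILL}. Kurylev, Lassas and Uhlmann \cite{KLU} showed that nonlinear interactions determine the conformal structure of the diamond. The nonlinearity is recovered in \cite{LUW,CLZ2}. We use the three-wave configuration of Chen, Lassas, Oksanen and Paternain \cite{CLOP}, and we follow Feizmohammadi and Oksanen \cite{FO} in using Gaussian beams and in reading a potential from a subleading term. The H\"older estimates in \cite{LLPT,CLZ1} concern lower order coefficients in a known geometry. These works on nonlinear waves use families of designed sources.

Helin, Lassas and Oksanen \cite{HLO} proved uniqueness for a linear wave equation with one white noise source, observed for all positive times. Alberti, Sanna and Santacesaria \cite{ASS} proved uniqueness and Lipschitz stability from one random experiment for finite dimensional classes of unknowns. Boull\'e, Halikias, Otto and Townsend \cite{BHOT} treat linearly parametrized systems. They list stability, and nonlinear parametrizations with partial observations, as open questions.

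Gradient descent for least squares converges under the tangential cone condition \cite{HNS}, and H\"older stability can be used to prove local convergence \cite{DQS}. For linear waveform inversion, Eller and Rieder \cite{ER} proved the cone condition locally, for finitely many parameters. Klibanov's convexification method \cite{KL} obtains global convergence by replacing the data misfit with a Carleman weighted residual of a differential equation. Exponential damping of the record is used in geophysics to reduce the effect of local minima \cite{SC}. We prove that such damping removes them in the present problem. Here is an informal statement.

\begin{result}
Consider media which are known on $\omega$ and whose derivatives up to a sufficiently large order $m$ obey a given bound. Suppose that the cubic coefficient of the true medium $\theta^*$ is bounded away from zero. Let $f$ be one small Gaussian source, rough in the sense of \eqref{eqCM}, and let $L(\theta)=u|_V$. Almost surely, the following hold for all such media at once.
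\begin{enumerate}
\item On the closed causal diamond, $|\theta-\theta^*|\le C\|L(\theta)-L(\theta^*)\|_{L^2(V)}^\alpha$. Any $\alpha<1$ is allowed if $m$ is large enough.
\item For large $\beta$, every stationary point of $\int_Ve^{-\beta t}|L(\theta)-L(\theta^*)|^2$ in the class equals $\theta^*$ on the diamond.
\item Train the network of depth $n$ on this cost, with noise of size $\delta$ in the record. From any initial guess in the class, $k$ steps of projected gradient descent recover $\theta^*$ on the diamond with error $C(k^{-1/2}+2^{-n}+\delta+\delta')^\alpha$. Here $\delta'$ is the distance from $\theta^*$ to the convex parameter set of the network.
\end{enumerate}
\end{result}

The precise statements are Theorems \ref{thmmain} and \ref{thmtrain}. The class of media is infinite dimensional and need not be small. Caustics and trapped rays are allowed.

The proof has three parts. First, higher order linearization seems to require many sources, and we have only one. However, any set of sources whose probability is not exponentially small contains the eight corners of a box whose edges are sums of beam sources. Thus a perturbation of the medium which is almost invisible on such a set is also almost invisible in a three-wave experiment. The exceptional probability is small enough for a union bound over the whole class. Second, we carry out the three-wave analysis up to the boundary of the diamond with only polynomial losses. The resulting H\"older estimate then improves to an almost Lipschitz one, uniformly in the observation time. Third, this gives the cone condition for as long as the accumulated misfit is small. The misfit grows at a bounded rate, so the weight $e^{-\beta t}$ makes later times negligible.

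We train the iteration network of \cite[Section 5]{UW}, whose layers solve the linear wave equation exactly. We make no claim about the paraproduct network of \cite{UW}, about purely quadratic nonlinearities, or about the size of the constants. Some restriction on the dependence of $F$ on $u$ is necessary, since one wave sees $F$ only on its own graph.

Sections \ref{sec-inv} and \ref{sec-ite} set up the problem and the network. Sections \ref{sec-lin} and \ref{sec-non} treat Gaussian beams and their interactions. The random source enters in Section \ref{sec-ran}, and Section \ref{sec-est} contains the estimate for the linearized inverse problem. The main theorems are proved in Section \ref{sec-main}.

\section{The inverse problem}\label{sec-inv}
\subsection{The media and the source}
We write $z=(t,x)$, $b=c^2$, $P=\p_t^2+b\Delta$ and $V_\tau=(0,\tau)\times\omega$. A medium is a tuple $\theta=(b,a_2,\dots,a_d)$ of real functions on $\R^4$, with $b$ independent of $t$. Its $W^{k,\infty}(\R^4)$ norm is denoted by $\|\theta\|_k$.

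Fix a smooth reference medium $\theta^\circ$, bounded together with all its derivatives, and arbitrary large numbers $M,R_0$. A \emph{perturbation} is a tuple $h=(h_0(x),h_2(z),\dots,h_d(z))$ which vanishes for $x\in\omega$, such that $h_0$ is supported in $|x|\le R_0$ and the other components in $|z|\le R_0$. The a priori class is the convex set
\[
\mcm_m=\{\theta=\theta^\circ+h:\ h\text{ a perturbation},\ \|h\|_m\le M,\ b\ge 1/M\}.
\]
For $m\ge7$ it lies in the set $\mck$ of media $\theta^\circ+h$ with $\|h\|_7<M+1$ and $\inf b>1/(2M)$.

Let $\rho(x)$ be the distance from $x$ to $\omega$ in the metric $g=b^{-1}dx^2$. For $0\le\tau\le T$ the causal diamond of $\theta$ is
\[
\DD_\tau=\{(t,x):\rho(x)\le t\le\tau-\rho(x)\}.
\]
The true medium will belong to
\[
\mcm_m^*=\{\theta\in\mcm_m:\ |a_3|\ge1/M\text{ on the diamond }\DD_T\text{ of }\theta\}.
\]

The source is drawn from a centered Gaussian measure $\mu$ on $H^6_0(V)$. We assume that, for some integer $\sigma\ge6$,
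\begin{equation}\label{eqCM}
\text{the Cameron--Martin space of $\mu$ contains $H_0^\sigma(V)$.}
\end{equation}
The inclusion is then continuous. For example, take $f=\sum g_j\psi_j$, where $g_j$ are independent standard normal variables and $\psi_j$ is an orthonormal basis of $H_0^9(V)$. We use sources in the ball
\[
\mcb=\{f\in H^6_0(V):\|f\|_{H^6}\le\eps_0\},
\]
which has positive measure. The radius $\eps_0$ is fixed in Section \ref{sec-ite}. From now on $c,C$ denote positive constants. Unless stated otherwise, they depend only on $\omega,T,d,\theta^\circ,M,R_0,\mu,\sigma$ and $m$.

\subsection{The causal diamond}
We use finite speed of propagation in the following form. A forward solution whose source is supported in $\{t\ge\rho\}$ is supported there. Its values in $\{t+\rho<\tau\}$ depend only on the source in that set. It follows that if two media agree near the diamond $\DD_\tau$ of one of them, then their solutions agree on $V_\tau$. Indeed, the two diamonds are then equal, and the first solution satisfies the second equation in the set $\{t+\rho<\tau\}$ of the second medium.

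A \emph{minimal segment} is a pair $(\gamma,\ell)$, where $\gamma:\R\to\R^3$ is a unit speed geodesic leaving $\omega$ normally at $\gamma(0)\in\p\omega$, $0\le\ell\le T/2$ and $\rho(\gamma(\ell))=\ell$. Every $x\notin\omega$ with $\rho(x)\le T/2$ is such a point $\gamma(\ell)$. Since $g$ is fixed on $\overline\omega$, there is $r_0\in(0,1)$ such that $\gamma(-r)$ lies in $\omega$, at distance $r$ from $\p\omega$, for $0<r\le r_0$. Hence $\gamma$ is minimizing on $[-r_0,\ell]$. Given $\tau$ and $0<\eta\le r_0$, we call the point $(t_0,\gamma(\ell))$ \emph{$\eta$-admissible} if
\[
\ell+\eta\le t_0\le\tau-\ell-\eta .
\]
Below, distances between points or tangent vectors are Euclidean.

\begin{lemma}\label{lemgeo}
There is $c_0>0$ such that the following hold for $\theta\in\mcm_7$.
\begin{enumerate}
\item Each point of $\DD_\tau$ is within $C\eta$ of $\overline{V_\tau}$ or of an $\eta$-admissible point. An $\eta$-admissible point belongs to $\DD_{\tau-\eta}$, and the ball of radius $c_0\eta$ about it lies in $\DD_\tau$.
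\item Let $(\gamma,\ell)$ be a minimal segment, and let $\zeta$ be a unit speed geodesic with $(\zeta(0),\zeta'(0))$ within $c_0$ of $(\gamma(\ell),\gamma'(\ell))$. Then $|\zeta(s)-\zeta(-s)|\ge c_0s$ for $0\le s\le\ell+r_0/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), move $(t,\gamma(\ell))$ to $(t,\gamma(\max(\ell-\eta,0)))$. The other assertions follow from the definitions, since $\rho$ is Lipschitz.

For small $s$, (2) follows from Taylor's formula. If it failed for the remaining $s$, compactness would give a limit metric and a geodesic $\gamma$, minimizing on $[-r_0,\ell]$, with $\gamma(\ell+s)=\gamma(\ell-s)$ for some $0<s\le\ell+r_0/2$. Follow $\gamma$ from $-r_0$ to $\ell-s$, and then backwards from $\ell+s$ to $\ell$. This path has length $r_0+\ell$, so it is minimizing. It is therefore an unbroken geodesic and equals $\gamma$. But its final velocity is $-\gamma'(\ell)$, a contradiction.
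\end{proof}

\begin{lemma}\label{lemcut}
Let $h$ be a perturbation with $\|h\|_m\le2M$ and $\|h\|_{L^\infty(\DD_\tau)}\le r^m$, where $0<r\le r_0$. There is a perturbation $\tilde h$, obtained by multiplying the components of $h$ by functions with values in $[0,1]$, such that $\tilde h=h$ within distance $r$ of $\DD_\tau$ and $\|\tilde h\|_k\le Cr^{m-k}$ for $0\le k\le m$.
\end{lemma}
\begin{proof}
Let $z$ be within $2r$ of $\DD_\tau$. By Lemma \ref{lemgeo}(1), $z$ is within $Cr$ of a ball of radius $cr$ contained in $\DD_\tau$ or in $\R\times\omega$. On this ball $|h|\le r^m$. The Taylor polynomial of $h$ of degree $m-1$ at the center is then $O(r^m)$ on the ball, so its coefficients of degree $k$ are $O(r^{m-k})$. Thus $|\p^kh(z)|\le Cr^{m-k}$. Now multiply $h_2,\dots,h_d$ by a cutoff at scale $r$ around $\DD_\tau$, and $h_0$ by such a cutoff around the projection $\{\rho\le\tau/2\}$.
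\end{proof}

\section{The iteration scheme and the network}\label{sec-ite}
Let $P^{-1}$ be the forward solution operator. The network has input $f$, parameter $\theta$ and layers
\begin{equation}\label{eqnet}
u^{(0)}=0,\qquad u^{(n+1)}=P^{-1}\big(f-F(z,u^{(n)})\big).
\end{equation}
Its output at depth $n$ is $L_n(\theta)=u^{(n)}|_V$, and the exact record is $L(\theta)=u|_V$.

Let $X^k$ be the space of functions which vanish for $t<0$ and whose space-time derivatives up to order $k$ lie in $L^\infty((-\infty,T);L^2(\R^3))$. For $k\ge2$ it is an algebra contained in $W^{k-2,\infty}$. We write $F',F'',\dots$ for the derivatives of $F(z,y)$ in $y$, evaluated at $y=u(z)$. For a perturbation $h$ we put $H(z,y)=\sum_{k=2}^dh_k(z)y^k$.

\begin{prop}\label{propite}
If $\eps_0$ is small, the following hold for $\theta\in\mck$ and $f\in\mcb$.
\begin{enumerate}
\item The iterates converge to the solution of \eqref{eqnon}, with $\|u\|_{X^7}\le C\eps_0$ and $\|u^{(n)}-u\|_{X^7}\le C2^{-n}$.
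\item The maps $\theta\mapsto u,u^{(n)}$ are differentiable from $(\mck,\|\cdot\|_7)$ to $X^5$. Their derivatives are bounded and Lipschitz, uniformly in $n$ and $f$. The derivatives $w,w^{(n)}$ in the direction $h$ satisfy
\begin{equation}\label{eqw}
(P+F')w=-h_0\Delta u-H(z,u),
\end{equation}
$\|w\|_{X^6}\le C\|h\|_7$ and $\|w^{(n)}-w\|_{X^6}\le C2^{-n}\|h\|_7$.
\item For $\|h\|_7\le1$, the derivatives in $f$ of each fixed order of $u\in X^7$ and $w\in X^6$ are uniformly bounded. Derivatives in $f$ commute with the derivative in $\theta$.
\end{enumerate}
\end{prop}
\begin{proof}
By the energy estimate, $P^{-1}$ maps $H^k$ functions vanishing for $t<0$ boundedly to $X^{k+1}$, for $k\le6$. Allow complex $f$ with $\|f\|_{H^6}<2\eps_0$. Since $F$ vanishes to second order at $y=0$, the map in \eqref{eqnet} preserves a ball of radius $C\eps_0$ in $X^7$ when $\eps_0$ is small. On this ball it has Lipschitz constant at most $1/4$ in the norms of $X^5,X^6,X^7$. This gives (1), with $4^{-n}$ in place of $2^{-n}$.

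Define $w^{(0)}=0$ and
\[
w^{(n+1)}=-P^{-1}\big(h_0\Delta u^{(n+1)}+H(z,u^{(n)})+\p_yF(z,u^{(n)})w^{(n)}\big).
\]
This recursion contracts by $1/4$ in $X^6$, and its coefficients converge at the rate $4^{-n}$. Hence $w^{(n)}$ converges to the solution of \eqref{eqw} at the rate $(n+1)4^{-n}$. Subtracting the recursions for two media shows that $u^{(n)}$ is Lipschitz in $\theta$ with values in $X^6$, and then that $w^{(n)}$ is Lipschitz with values in $X^5$. In the same way, $u^{(n)}(\theta+h)-u^{(n)}(\theta)-w^{(n)}=O(\|h\|_7^2)$ in $X^5$. These bounds are uniform in $n$ and $f$, and (2) follows.

The iterates are polynomials in $f$, so $u$ and $w$ are holomorphic on the complex ball. Cauchy's formula gives (3).
\end{proof}

We decrease $\eps_0$ so that
\begin{equation}\label{eqnd}
|F'''|\ge1/M\quad\text{on }\DD_T,\qquad\theta\in\mcm_7^*,\ f\in\mcb .
\end{equation}
A dot denotes the derivative in $\theta$ in the direction $h$, with all sources held fixed. Thus $\dot u=w$, and the derivative of $F^{(k)}$ is
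\begin{equation}\label{eqZ}
Z_k=\p_y^kH(z,u)+F^{(k+1)}w .
\end{equation}
If $\|h\|_7\le1$, then $w$ and $Z_k$ are bounded in $W^{4,\infty}$, and
\begin{equation}\label{eqV}
\|w\|_{L^\infty(V_\tau)}+\|Z_k\|_{L^\infty(V_\tau)}\le C\|w\|_{L^2(V_\tau)}^{1/3}.
\end{equation}
To see this, suppose $|w|=A$ at a point of $V_\tau$. Since $w$ is Lipschitz and vanishes at $t=0$, we have $\tau\ge cA$, and $|w|\ge A/2$ on a subset of $V_\tau$ of measure $cA^4$. The bound for $Z_k$ follows because $H=0$ on $V$.

\section{Linear propagation of Gaussian beams}\label{sec-lin}
In Sections \ref{sec-lin}--\ref{sec-ran} we put $m_1=\sigma+10$ and fix $\theta\in\mcm^*_{m_1}$, a perturbation $h$ with $\|h\|_{m_1}\le1$, and $0<\tau\le T$. All estimates are uniform in these choices and in $f\in\mcb$. Let $\la$ be a large parameter and set
\[
\vp=\la^{-\varsigma},\qquad\eta=\vp^{1/4}.
\]
The absolute constant $\varsigma\in(0,1/100]$ is chosen in Section \ref{sec-ran}. We write $A\lesssim B$, or $A=O_\vp(B)$, if $|A|\le C\vp^{-n_0}B$ with an absolute exponent $n_0$ independent of $\varsigma$.

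Let $Q$ and $Q^*$ be the forward and backward solution operators of $P+q$ on $[0,T]$, where $q=F'$. They are transposes for the bilinear pairing $\langle v,v'\rangle=\int vv'b^{-1}dz$. Write $|\cdot|_1$ and $|\cdot|_\infty$ for the norms of $L^1_tL^2_x$ and $L^\infty_tL^2_x$. The energy estimate and its dual give
\begin{equation}\label{eqen}
|QG|_\infty+|\nabla_{t,x}QG|_\infty\le C|G|_1,\qquad |QG|_\infty\le C\|G\|_{L^1H^{-1}}.
\end{equation}
For real $\nu$ put $\sD=\p_t-i\nu$. If $G$ vanishes near $t=0$, then $\sD QG=Q(\sD G-q_tQG)$. Since $i\nu=\p_t-\sD$, we obtain
\begin{equation}\label{eqgain}
|\nu|\,|QG|_\infty\le C\big(|G|_1+|Q\sD G|_\infty\big).
\end{equation}
The same holds for $Q^*$ if $G$ vanishes near $t=T$.

We recall the construction of Gaussian beams \cite{Ra}. Let $\zeta(t)$, $0\le t\le T$, be a unit speed geodesic, let $t_0\in[0,T]$, and put $\hat x=x-\zeta(t)$. There are complex polynomials $\phi,a$ in $\hat x$, of degrees $3$ and $1$, with coefficients depending on $t$, such that $a(t_0,\zeta(t_0))=1$ and
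\begin{gather*}
\phi=0,\quad d\phi=dt-g(\zeta',\cdot)\quad\text{at }\hat x=0,\qquad\operatorname{Im}\phi\ge c|\hat x|^2\quad\text{for }|\hat x|\le c,\\
\phi_t^2-b\nabla\phi\cdot\nabla\phi=O(|\hat x|^4),\qquad 2\phi_ta_t-2b\nabla\phi\cdot\nabla a+(P\phi)a=O(|\hat x|^2).
\end{gather*}
The coefficients solve a Riccati equation and linear differential equations along $\zeta$. We start them at $t_0$ with $\p_x^2\phi=i\operatorname{Id}$, $\p_x^3\phi=0$ and $\p_xa=0$. The bounds are then uniform in $\theta,\zeta,t_0$, whether or not there are conjugate points.

For $\vp^2\la/3\le\nu\le4\la$, let $W$ be $e^{i\nu\phi}a$ multiplied by a cutoff to $|\hat x|\le\la^{-1/3}$. The beam of frequency $-\nu$ is $\overline W$. Note that the beams do not depend on $f$.

Given the ray and the frequency, of either sign, let $\mcg$ be the class of families $G$ with
\[
|\sD^jG|\lesssim\la^{j/2}e^{-c\vp^2\la|\hat x|^2},\qquad0\le j\le3 .
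\]
Multiplication by a function in $W^{3,\infty}$ preserves $\mcg$. If the function vanishes on the ray, the product lies in $\la^{-1/2}\mcg$. Since $\phi_t-1=O(|\hat x|)$, the properties of $\phi$ and $a$ give
\begin{equation}\label{eqW}
W,\ PW\in\mcg,\qquad\sD W\in\la^{1/2}\mcg,\qquad\Delta W-\nu^2b(\zeta(t))^{-1}W\in\la^{3/2}\mcg .
\end{equation}
Let $\mcr$ be the class of families $R$ with
\[
|R|_\infty\lesssim\la^{-7/4},\qquad|\nabla_xR|_\infty\lesssim\la^{-3/4}.
\]
By the Gagliardo--Nirenberg inequality, these satisfy $\|R\|_{L^\infty L^4}\lesssim\la^{-1}$.

Let $\chi(t)$ rise from $0$ to $1$ at scale $\eta$ inside $(0,T)$. Define
\[
U=\chi W,\qquad e=[P,\chi]W,\qquad v=Qe,
\]
so that $\dot v=-Q(h_0\Delta v+Z_1v)$. Let $I(t)$ and $J(t)$ be the primitives of
\[
\chi(t)\,(h_0/b)(\zeta(t))\quad\text{and}\quad\chi(t)\,Z_1(t,\zeta(t))
\]
which vanish where $\chi$ does.

\begin{prop}\label{propbeam}
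We have $v-U\in\mcr$, $|\sD(v-U)|_\infty\lesssim\la^{-5/4}$ and
\begin{align}
\dot v&\in\tfrac{i\nu}2IW+\la^{3/2}\mcr,\label{eqv1}\\
\dot v&\in\tfrac i{2\nu}JW+\la^{-1/2}\mcr\subset\mcr\qquad\text{if }h_0=0.\label{eqv2}
\end{align}
The same holds for $v=Q^*e$ if $\chi$ falls from $1$ to $0$.
\end{prop}
\begin{proof}
Let $G\in\mcg$ vanish near $t=0$, so that $|\sD^jG|_\infty\lesssim\la^{j/2-3/4}$. Using \eqref{eqgain} twice and then \eqref{eqen}, we get $QG\in\mcr$. The same argument for $\sD G$ gives $|\sD QG|_\infty\lesssim\la^{-5/4}$. The energy estimate for $\p_tQG$ and the equation give $|\Delta QG|_\infty\lesssim\la^{1/4}$. All of this applies to
\[
R=v-U=-Q(\chi PW+qU).
\]

Let $\varpi(t)$ vanish near $0$ and have $W^{5,\infty}$ norm $O_\vp(1)$. By \eqref{eqW},
\[
(P+q)(\varpi W)-2i\nu\varpi'W=2\varpi'\sD W+\varpi''W+\varpi(P+q)W\in\la^{1/2}\mcg .
\]
Therefore
\begin{equation}\label{eqprim}
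Q(\varpi'W)\in(2i\nu)^{-1}\varpi W+\la^{-1/2}\mcr .
\end{equation}
Now $h_0\Delta U\in\nu^2I'W+\la^{3/2}\mcg$, while \eqref{eqen} shows that $Q(h_0\Delta R)$ and $Q(Z_1v)$ lie in $\la\mcr$. With $\varpi=I$ this proves \eqref{eqv1}.

Similarly, $Z_1U\in J'W+\la^{-1/2}\mcg$. One use of \eqref{eqgain} gives $|Q(Z_1R)|_\infty\lesssim\la^{-9/4}$, and \eqref{eqen} gives $|\nabla_xQ(Z_1R)|_\infty\lesssim\la^{-7/4}$. With $\varpi=J$ this proves \eqref{eqv2}. The backward case is identical.
\end{proof}

\section{Nonlinear interactions of three beams}\label{sec-non}
Let $(t_0,\gamma(\ell))$ be $\eta$-admissible. Let $\xi,\xi'$ be $g$-orthonormal vectors at a point $x_0$, with $(x_0,\xi)$ within $c_0\eta$ of $(\gamma(\ell),\gamma'(\ell))$. We call $(t_0,x_0,\xi,\xi',\ell)$ a \emph{configuration}, and we write $z_0=(t_0,x_0)$. Put
\begin{gather*}
\xi_0=-\xi,\qquad\xi_1=\xi,\qquad\xi_2=\xi\cos\vp+\xi'\sin\vp,\qquad\xi_3=\xi\cos\vp-\xi'\sin\vp,\\
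\kappa_0=-(1-\cos\vp),\qquad\kappa_1=-(1+\cos\vp),\qquad\kappa_2=\kappa_3=1 .
\end{gather*}
Then
\begin{equation}\label{eqres}
\sum\kappa_i=0,\qquad\sum\kappa_i\xi_i=0 .
\end{equation}

Let $\zeta_i$ be the geodesic with $\zeta_i(t_0)=x_0$ and $\zeta_i'(t_0)=\xi_i$. Let $W_i$ be a beam along $\zeta_i$ of frequency $\nu_i$, with $|\nu_i/\kappa_i|\in[\la,2\la]$. Let $\chi_1=\chi_2=\chi_3$ be a fixed profile, rescaled to rise on $-\eta/2\le t-t_0+\ell\le-\eta/4$, and let $\chi_0(t)=\chi_1(2t_0-t)$. We define $U_i,e_i,v_i,I_i,J_i$ as in Section \ref{sec-lin}, with $v_0$ a backward wave.

While $\chi_i$ varies, $\zeta_i$ is within $C(c_0\eta+\vp)$ of $\gamma([-\eta/2,-\eta/4])$. Hence, after decreasing $c_0$, each $e_i$ is compactly supported in $V_\tau$ for large $\la$. Moreover,
\begin{equation}\label{eqe}
\|e_i\|_{H^\sigma}\le\tfrac12\la^{\sigma+2},\qquad\|e_i\|_{L^2}\le\la^2 .
\end{equation}

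Differentiating \eqref{eqnon} three times in $f$, we find
\begin{equation}\label{eqT}
\mct:=\langle\p_f^3u[e_1,e_2,e_3],e_0\rangle=-\langle F'''v_0v_1,v_2v_3\rangle+\sum_{i=1}^3\langle F''v_0v_i,Q(F''v_jv_k)\rangle,
\end{equation}
where $\{i,j,k\}=\{1,2,3\}$. Since $b$ is fixed on $\omega$, we have $\dot\mct=\langle\p_f^3w[e_1,e_2,e_3],e_0\rangle$. We consider three cases, each with a scale $\La$ and a signal $S$:
\[
\begin{array}{llll}
\text{(A)}&h\text{ arbitrary},&\La=\la,&S=(I_2+I_3-2I_1\cos\vp)(t_0);\\[2pt]
\text{(B)}&h_0=0,&\La=1,&S=Z_3(z_0);\\[2pt]
\text{(C)}&h_0=0,\ \|Z_3\|_{L^\infty(\DD_\tau)}\le\la^{-2},\quad&\La=\la^{-1},\quad&S=\sum_{i=0}^3\kappa_i^{-1}J_i(t_0).
\end{array}
\]

\begin{prop}\label{propint}
In each of the three cases:
\begin{enumerate}
\item If $|\sum\nu_i|\ge\la^{3/4}$, then $\dot\mct=O_\vp(\La\la^{-9/4})$.
\item If $\nu_i=\kappa_i\la'$ for all $i$, with $\la'\in[\la,2\la]$, then $\dot\mct=\Gamma\La\la^{-2}S+O_\vp(\La\la^{-9/4})$, where $|\Gamma|\ge c$.
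\end{enumerate}
\end{prop}
\begin{proof}
\emph{Products of two waves.} Let $i\ne j$ and $y=\zeta_i-\zeta_j$. By Gronwall's inequality, $|y|+|y'|\ge c\vp$ on $[0,T]$. Also $|y'|+|y''|\le C$. We can therefore cut $[0,T]$ into $O(\vp^{-1})$ intervals, on each of which either $|y|\ge c\vp$, or a fixed component of $y'$ has absolute value at least $c\vp$. It follows that $\int e^{-c\vp^2\la|y|^2}dt\lesssim\la^{-1/2}$. With $\sD=\p_t-i(\nu_i+\nu_j)$, this gives
\begin{equation}\label{eqWW}
|\sD^k(W_iW_j)|_1\lesssim\la^{k/2-5/4},\qquad k\le2 .
\end{equation}

By Proposition \ref{propbeam}, $\dot v_j\in\La(\varpi_jW_j+\la^{1/2}\mcr)$. Here $\varpi_j=i\nu_jI_j/(2\la)$ in case (A), $\varpi_j=0$ in case (B), and $\varpi_j=i\la J_j/(2\nu_j)$ in case (C). We estimate the product of a beam and a remainder by $L^\infty\times L^2$, and the product of two remainders by $L^4\times L^4$. This gives
\begin{equation}\label{eqrep}
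|v_iv_j-U_iU_j|_\infty\lesssim\la^{-7/4},\qquad|\La^{-1}\dot v_iv_j-\varpi_iW_iU_j|_\infty\lesssim\la^{-5/4},
\end{equation}
and consequently
\begin{equation}\label{eqvv}
|v_iv_j|_1+\La^{-1}|\dot v_iv_j|_1\lesssim\la^{-5/4},\qquad|v_iv_j|_\infty\lesssim\la^{-3/4}.
\end{equation}

\emph{The sum in \eqref{eqT}.} If the dot falls on a wave, \eqref{eqen} and \eqref{eqvv} bound the term by $O_\vp(\La\la^{-5/2})$. If it falls on $F''$, on the weight $b^{-1}$ or on $Q$, the term is $O_\vp(\la^{-5/2})$. For the last of these we use
\[
|\langle G_1,\dot QG_2\rangle|=|\langle Q^*G_1,(h_0\Delta+Z_1)QG_2\rangle|\le C|G_1|_1|G_2|_1 .
\]
These bounds suffice in cases (A) and (B).

In case (C), the terms with no dot on a wave have the form $\langle Q^*(Kv_0v_i),G\rangle$, with $K$ bounded in $W^{2,\infty}$ and $|G|_1\lesssim\la^{-5/4}$. Write $v_j=U_j+R_j$, and note that $|\nu_0+\nu_i|\ge\la/2$. Apply \eqref{eqgain} with this frequency, twice to $KU_0U_i$ and once to $K(U_0R_i+R_0U_i)$. By \eqref{eqWW} and Proposition \ref{propbeam}, both contribute $O_\vp(\la^{-9/4})$ to $|Q^*(Kv_0v_i)|_\infty$. By \eqref{eqen}, the term $KR_0R_i$ contributes $O_\vp(\la^{-2})$. The pairing is thus $O_\vp(\la^{-13/4})$, as required.

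\emph{The first term of \eqref{eqT}.} Suppose the dot falls on $F'''/b$. In case (A) the term is $O_\vp(\la^{-2})$. In case (C) it is $O_\vp(\la^{-4})$, because $v_0v_1$ is supported in $\DD_\tau$. Both are negligible. In all other terms we replace the waves by beams, two at a time. By \eqref{eqWW}--\eqref{eqvv}, the error is $O_\vp(\La\la^{-5/2})$. Thus
\begin{equation}\label{eqosc}
\dot\mct=-\La\int AW_0W_1W_2W_3\,b^{-1}dz+O_\vp(\La\la^{-9/4}),
\end{equation}
where $A=Z_3\prod\chi_j$ in case (B), and $A=F'''\sum_k\varpi_k\prod_{j\ne k}\chi_j$ otherwise.

\emph{The oscillatory integral.} The amplitude $A$ has $W^{1,\infty}$ norm $O_\vp(1)$ and is supported in $|t-t_0|\le\ell+\eta/2$. There Lemma \ref{lemgeo}(2) gives $|\zeta_0(t)-\zeta_1(t)|\ge c|t-t_0|$, and so
\[
|x-\zeta_0(t)|+|x-\zeta_1(t)|\ge c|z-z_0| .
\]
The integrand is therefore $O_\vp(e^{-c\vp^2\la|z-z_0|^2})$. Applying $\p_t-i\sum\nu_j$ to it costs a factor $O_\vp(\la^{1/2})$. One integration by parts in $t$ proves (1).

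In (2) the phase is $\la'\Phi$, where $\Phi=\kappa_0\overline\phi_0+\kappa_1\overline\phi_1+\phi_2+\phi_3$. By \eqref{eqres}, $\Phi$ vanishes to second order at $z_0$, and $\operatorname{Im}\Phi\ge c\vp^2|z-z_0|^2$. Replace $\Phi$ by its quadratic part and the amplitudes by their values at $z_0$. The error in the integral is $O_\vp(\la^{-5/2})$. The remaining Gaussian integral has modulus $(2\pi/\la')^2|\det\Phi''(z_0)|^{-1/2}\ge c\la^{-2}$. Finally, $I_0(t_0)=-I_1(t_0)$, so $\sum\kappa_jI_j(t_0)$ is the signal of case (A). In view of \eqref{eqnd}, in every case $A(z_0)$ is $S$ times a number bounded away from zero.
\end{proof}

\section{Linearization with one random source}\label{sec-ran}
Put $N=\lfloor\la^{1/20}\rfloor$ and $p=16\sigma+72$. The next lemma lets us differentiate an approximate identity which holds only on a set of sources of exponentially small probability. Its combinatorial part is the box argument of Erd\H os \cite{Er}, known in probability as decoupling, see \cite{CTV}.

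\begin{lemma}\label{lembox}
Let $k\in\{1,3\}$ and let $\la$ be large. Let $\psi_{ij}\in H^\sigma_0(V)$, $1\le i\le k$, $1\le j\le N$, be real with norms at most $\la^{\sigma+2}$. Let $Y$ be a smooth map from $\mcb$ to a Banach space, with $\|\p_f^{k+1}Y\|\le C$. Suppose that $\|Y\|\le C\la^{-p}$ on a Borel set $E\subset\mcb$ with $\mu(E)\ge e^{-N/200}$. Then there are $f\in E$, numbers $x_{ij}\in\{0,\pm1\}$ and an index $j_*$ with $x_{ij_*}\ne0$ for every $i$, such that $\Psi_i=\sum_jx_{ij}\psi_{ij}$ satisfy
\[
\|\p_f^kY(f)[\Psi_1,\dots,\Psi_k]\|\le C'\la^{-6}.
\]
\end{lemma}
\begin{proof}
Let $\psi$ have Cameron--Martin norm at most $1$. By the Cameron--Martin formula \cite[Section 2.4]{Bo}, the translate of $\mu$ by $\pm\psi$ has a density with $L^2(\mu)$ norm at most $e^{1/2}$. The Cauchy--Schwarz inequality then gives $\mu(E-\psi)\ge e^{-1}\mu(E)^2$.

Let $s=\la^{-4\sigma-18}$, so that $s^4=\la^{-p}$. By \eqref{eqCM}, the last inequality applies to $\psi_n=s\sum n_{ij}\psi_{ij}$ for every matrix $n\in\{0,1\}^{k\times N}$. Averaging over $n$, we find $f_0$ such that
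\[
\mathcal E=\{n:f_0+\psi_n\in E\}
\]
has density $\varrho\ge e^{-1-N/100}$.

Choose two matrices $n,n'$ independently and uniformly. Form $2^k$ matrices by taking each row from either $n$ or $n'$. Applying the Cauchy--Schwarz inequality once for each row, we see that they all lie in $\mathcal E$ with probability at least $\varrho^{2^k}\ge\varrho^8$. The probability that there is no column in which all entries of $n$ and $n'$ differ is at most $(7/8)^N$. For $N\ge150$ this is less than $\varrho^8$. So there is a pair with all $2^k$ matrices in $\mathcal E$ and with such a column $j_*$.

Put $f=f_0+\psi_n$ and $x=n'-n$. The parallelepiped at $f$ with edges $s\Psi_i$ has its corners in $E$, and it lies in the convex set $\mcb$. Since $\|\Psi_i\|_{H^6}\le\la^{\sigma+3}$, the mixed difference of $Y$ over the corners gives
\[
\|\p_f^kY(f)[\Psi_1,\dots,\Psi_k]\|\le Cs^{4-k}+Cs\la^{(k+1)(\sigma+3)}\le C'\la^{-6}.\qedhere
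\]
\end{proof}

In the rest of this section, $\|\cdot\|$ is the norm of $L^\infty(\DD_\tau)$.

\begin{prop}\label{propstep}
For large $\la$ there is a set of $\mu$-measure at most $\exp(-\la^{1/21})$, depending on $\theta,h,\tau,\la$, with the following property. If $f\in\mcb$ lies outside this set and $\|w\|_{L^2(V_\tau)}\le\la^{-p}$, then:
\begin{enumerate}
\item $\|h_0\|\le C\eta$.
\item If $h_0=0$, then $\|Z_3\|\le C\eta$.
\item If $h_0=0$ and $\|Z_3\|\le\la^{-p}$, then $\|Z_1\|\le C\eta^{1/2}$.
\item If $h_0=0$, $1\le k<d$ and $\|Z_k\|\le\la^{-p}$, then $\|Z_{k+1}\|\le C\eta$.
\end{enumerate}
\end{prop}
\begin{proof}
All these functions are uniformly Lipschitz. By Lemma \ref{lemgeo}(1) and \eqref{eqV}, it suffices to prove the bounds at $\eta$-admissible points.

\emph{Step 1: the frequencies.} The sum of any nonempty proper subfamily of $\kappa_0,\dots,\kappa_3$ has absolute value at least $1-\cos\vp\ge\vp^2/3$. We choose $\la_1,\dots,\la_N\in[\la,\la+\la^{19/20}]$ successively, so that
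\begin{equation}\label{eqsep}
\Big|\sum_{i=0}^3\kappa_i\la_{j_i}\Big|\ge\la^{3/4}\quad\text{unless }j_0=j_1=j_2=j_3 .
\end{equation}
This is possible because each new frequency must avoid a set of measure at most $CN^3\la^{3/4}\vp^{-2}\le C\la^{0.92}$. In particular, $|\la_j-\la_{j'}|\ge\la^{3/4}$ for $j\ne j'$. If the signs of some of $\kappa_1,\kappa_2,\kappa_3$ are reversed, the sum in \eqref{eqsep} has size at least $2\vp^2\la/3-C\la^{19/20}\ge\la^{3/4}$, for all indices.

\emph{Step 2: the signals are small.} Fix a configuration and one of the cases (A)--(C). Let $E$ consist of those $f\in\mcb$ for which $\|w\|_{L^2(V_\tau)}\le\la^{-p}$, the hypothesis of the case holds, and $|S|>\vp^4$. Suppose that $\mu(E)\ge e^{-N/200}$.

Let $e_{ij}$ be the source $e_i$ with frequency $\kappa_i\la_j$. Apply Lemma \ref{lembox} with $k=3$, $\psi_{ij}=e_{ij}+\overline{e_{ij}}$ and $Y=w|_{V_\tau}\in L^2(V_\tau)$. By \eqref{eqe}, at the resulting $f\in E$,
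\[
\langle\p_f^3w[\Psi_1,\Psi_2,\Psi_3],e_{0j_*}\rangle=O(\la^{-4}).
\]
The left side expands into at most $8N^3$ terms $\pm\dot\mct$. Exactly one is covered by Proposition \ref{propint}(2). By Step 1, the others are covered by Proposition \ref{propint}(1). Hence
\[
|S|\lesssim N^3\la^{-1/4}+\la^{-1}\lesssim\la^{-1/10}.
\]
We fix $\varsigma$ so small that $\vp^{-n_0}\la^{-1/10}\le\vp^5$ for each of the finitely many absolute exponents $n_0$ in this proof. For large $\la$ this contradicts $f\in E$. Thus $\mu(E)<e^{-N/200}$.

The configurations form a bounded subset of $\R^{11}$, and $S$ is Lipschitz on it with constant $O_\vp(1)$. Apply the preceding argument on a $\la^{-1}$-net. Outside a set of measure $C\la^{11}e^{-N/200}$, the bound on $w$ and the hypothesis of the case then imply
\begin{equation}\label{eqS}
|S|\le2\vp^4\quad\text{for every configuration.}
\end{equation}
Case (B) gives (2).

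\emph{Step 3: proof of (3).} Take $x_0=\gamma(\ell)$ and $\xi=\gamma'(\ell)$ in case (C). The $J_i$ are bounded, $|\kappa_0|\le\vp^2$, and $|\kappa_i|\ge1$ for $i\ge1$. So \eqref{eqS} gives $J_0(t_0)=O(\vp^2)$, and therefore
\[
\int_0^\ell Z_1(t_0+s,\gamma(\ell-s))\,ds=O(\eta).
\]
If $\ell\ge\eta^{1/2}$, the point $(t_0+\eta^{1/2},\gamma(\ell-\eta^{1/2}))$ is also admissible. Subtracting the two integrals gives $Z_1(z_0)=O(\eta^{1/2})$. If $\ell<\eta^{1/2}$, the same bound follows from \eqref{eqV}.

\emph{Step 4: proof of (1).} Fix an admissible point $(t_0,\gamma(\ell))$, and put $\psi=h_0/b$. The points $(t_0,\gamma(\ell'))$, $0\le\ell'\le\ell$, are admissible too. For $(x,\xi)\in T\R^3$ within $c_0\eta$ of $(\gamma(\ell'),\gamma'(\ell'))$, set
\[
\mathcal I(x,\xi)=|\xi|_g\int_0^{\ell'+\eta/2}\psi\big(\exp_x(-s\xi/|\xi|_g)\big)\,ds .
\]
Two possible values of $\ell'$ differ by at most $Cc_0\eta$, because $\gamma$ is minimizing. Near the upper limit the geodesic is in $\omega$, where $\psi=0$. So for small $c_0$ the definition does not depend on $\ell'$. The function $\mathcal I$ is bounded in $C^6$, is homogeneous of degree one in $\xi$, and satisfies
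\begin{equation}\label{eqtr}
\xi^k\p_{x^k}\mathcal I-\Gamma^k_{ij}\xi^i\xi^j\p_{\xi^k}\mathcal I=\psi\,g_{ij}\xi^i\xi^j,
\end{equation}
where $\Gamma^k_{ij}$ are the Christoffel symbols. Near $(\gamma(0),\gamma'(0))$ it vanishes for $x\in\omega$.

The signal of case (A) is
\[
\mathcal I(x_0,\xi_2)+\mathcal I(x_0,\xi_3)-2\mathcal I(x_0,\xi\cos\vp)=\vp^2\,\p_\xi^2\mathcal I(x_0,\xi)[\xi',\xi']+O(\vp^4).
\]
By homogeneity, $\p_\xi^2\mathcal I$ annihilates $\xi$. Hence \eqref{eqS} gives $\p_\xi^2\mathcal I=O(\vp^2)$ within $c\eta$ of the curve $(\gamma(s),\gamma'(s))$, $0\le s\le\ell$. Interpolate with the $C^6$ bound on balls of radius $\vp^{1/2}\ll\eta$. It follows that the derivatives of $\p_\xi^2\mathcal I$ of order at most three are $O(\vp^{1/2})$ on this curve.

Write $\equiv$ for equality up to a term whose derivatives of order at most two are $O(\vp^{1/2})$ on the curve. Put $Y_k=\p_{\xi^k}\mathcal I$ and $\p_i=\p_{x^i}$. Two derivatives of \eqref{eqtr} in $\xi$ give
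\[
\p_iY_j+\p_jY_i-2\Gamma^k_{ij}Y_k\equiv2\psi g_{ij}.
\]
For $X=bY$ this is the Euclidean conformal Killing equation
\[
\Sigma_{ij}:=\tfrac12(\p_iX_j+\p_jX_i)\equiv\tilde\psi\,\delta_{ij},\qquad\tilde\psi=\psi+\frac{X\cdot\nabla b}{2b}.
\]
Every symmetrized gradient satisfies
\begin{gather*}
\sum_k\big(\p_k^2\Sigma_{ij}+\p_i\p_j\Sigma_{kk}-\p_i\p_k\Sigma_{kj}-\p_j\p_k\Sigma_{ki}\big)=0,\\
\p_j\p_kX_i=\p_j\Sigma_{ik}+\p_k\Sigma_{ij}-\p_i\Sigma_{jk}.
\end{gather*}
On the curve, the first identity gives $\p_i\p_j\tilde\psi+\delta_{ij}\sum_k\p_k^2\tilde\psi=O(\vp^{1/2})$. Taking the trace, we get $\p_x^2\tilde\psi=O(\vp^{1/2})$. The second identity then gives $\p_x^3X=O(\vp^{1/2})$.

Let $\mathbf j(s)$ collect $X,\p_xX,\p_x^2X$ at $(\gamma(s),\gamma'(s))$. Then $\mathbf j(0)=0$. Since $\p_\xi X\equiv0$, we have $|\mathbf j'|\le C|\mathbf j|+C\vp^{1/2}$. Thus $\mathbf j=O(\vp^{1/2})$. The same bound follows for $\tilde\psi$, and then for $\psi(\gamma(\ell))$. This proves (1).

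\emph{Step 5: proof of (4).} Fix $k$ and an admissible point $z_0=(t_0,\gamma(\ell))$, and take $\xi=\gamma'(\ell)$. Let $W^j,e^j$ be the beam and source along $\zeta_1$ with frequency $\la_j$. Let $\vartheta\ge0$ be a cutoff to the ball of radius $c_0\eta$ about $z_0$, equal to $1$ on the ball of half the radius. On its support, $\chi_1=1$. For a source $e$ and $v=Qe$, \eqref{eqZ} gives
\[
\p_fZ_k[e]=Z_{k+1}v+F^{(k+1)}\dot v .
\]
Let $E$ be the set of $f\in\mcb$ with $\|Z_k\|\le\la^{-p}$ and $|Z_{k+1}(z_0)|>C_1\eta$. Suppose that $\mu(E)\ge e^{-N/200}$. Apply the first order case of Lemma \ref{lembox} to $Y=Z_k|_{\DD_\tau}\in L^2(\DD_\tau)$ and $\psi_{1j}=e^j+\overline{e^j}$. Integrate the result against $\vartheta\overline{W^{j_*}}$.

By Proposition \ref{propbeam}, each term involving $\dot v$ or $v-U$ is $O_\vp(\la^{-5/2})$. Each product of two beams, other than $|W^{j_*}|^2$, has frequency at least $\la^{3/4}$ in absolute value. One integration by parts in $t$ bounds its contribution by $O_\vp(\la^{-7/4})$. There are $O(N)$ terms, so at some $f\in E$,
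\[
\big(Z_{k+1}(z_0)+O(\eta)\big)\int\vartheta|W^{j_*}|^2dz=O_\vp(\la^{-3/2-1/5}).
\]
The integral is at least $c\eta\la^{-3/2}$. For a sufficiently large constant $C_1$ this is a contradiction. A $\la^{-1}$-net of admissible points now gives (4).

The total exceptional measure is at most $C\la^{11}e^{-N/200}\le\exp(-\la^{1/21})$.
\end{proof}

\section{Estimates for the linearized inverse problem}\label{sec-est}
We first show that a fixed perturbation is very unlikely to be almost invisible.

\begin{prop}\label{propball}
There is $\alpha_0\in(0,1)$, depending only on $\sigma$ and $d$, such that the following holds for all sufficiently small $\eps$. If $\theta\in\mcm^*_{m_1}$, $0<\tau\le T$, and $h$ is a perturbation with $\|h\|_{m_1}\le1$ and $\|h\|_{L^\infty(\DD_\tau)}\ge\eps^{\alpha_0}$, then
\[
\mu\{f\in\mcb:\|w\|_{L^2(V_\tau)}\le\eps\}\le\exp(-\eps^{-\alpha_0}).
\]
\end{prop}
\begin{proof}
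Put $\delta_0=\eps$ and $\delta_{j+1}=\delta_j^{\varsigma/(16p)}$. For $\la=\delta_j^{-1/p}$ we have $\eta^{1/2}=\delta_{j+1}^2$. We apply Proposition \ref{propstep} with these values of $\la$, for $j=0,\dots,d+1$. Let $f$ lie outside the exceptional sets and satisfy $\|w\|_{L^2(V_\tau)}\le\eps$.

Part (1), with $j=0$, gives $|h_0|\le C\delta_1^2$ on $\DD_\tau$. By \eqref{eqw}, the contribution of $h_0$ to $w$ is $-Q(h_0\Delta u)$. By finite speed of propagation, it is $O(\delta_1^2)$ in $L^2(V_\tau)$. For $j\ge1$ we use the perturbation $(0,h_2,\dots,h_d)$, and from now on $w$ and $Z_k$ refer to it. Then $\|w\|_{L^2(V_\tau)}\le\delta_1$.

Part (2) gives $|Z_3|\le\delta_2$ on $\DD_\tau$. Part (3) then gives $|Z_1|\le\delta_3$. Repeated use of (4) gives
\[
|Z_k|\le\delta:=\delta_{d+2}\quad\text{on }\DD_\tau,\qquad1\le k\le d .
\]
Consider the polynomial $\Pi(z,y)=H(z,y)+w(z)\p_yF(z,y)$. It has degree at most $d$ in $y$, it vanishes at $y=0$, and $\p_y^k\Pi(z,u)=Z_k$. So all its coefficients are $O(\delta)$ on $\DD_\tau$.

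Equation \eqref{eqw} now reads $Pw=-\Pi(z,u)$, and the right side vanishes for $t<\rho$. By finite speed of propagation, $\|w\|_{L^2(\DD_\tau)}\le C\delta$. As $w$ is Lipschitz, it is $O(r+r^{-2}\delta)$ at $r$-admissible points. Take $r=\delta^{1/3}$ and use Lemma \ref{lemgeo}(1) and \eqref{eqV}. We get $|w|\le C\delta^{1/3}$ on $\DD_\tau$. Hence the coefficients of $H=\Pi-w\p_yF$ are $O(\delta^{1/3})$ there.

We have shown that the original perturbation satisfies $\|h\|_{L^\infty(\DD_\tau)}\le C\delta^{1/3}$. For small $\alpha_0$ this contradicts the hypothesis. Thus every $f$ in question lies in one of the $d+2$ exceptional sets. Their total measure is at most $\exp(-\eps^{-\alpha_0})$ if $\alpha_0$ is small enough.
\end{proof}

Fix an integer $m_0\ge m_1$ with $8/(m_0-7)<\alpha_0$. It depends only on $\sigma$ and $d$. We write $L'(\theta)h=w|_V$.

\begin{theorem}\label{thmlin}
For $\mu$-almost every $f\in\mcb$ there is $C_f$ such that
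\begin{equation}\label{eqlin}
\|h\|_{L^\infty(\DD_\tau)}\le C_f\,\|L'(\theta)h\|_{L^2(V_\tau)}^{\alpha_0}\,\|h\|_{m_0}^{1-\alpha_0}
\end{equation}
for all $\theta\in\mcm^*_{m_0}$, all $0<\tau\le T$ and all perturbations $h\in W^{m_0,\infty}$.
\end{theorem}
\begin{proof}
Let $\mathcal A_\eps$ be the set of triples $(\theta,h,\tau)$ as in the statement with $\|h\|_{m_0}\le1$ and $\|h\|_{L^\infty(\DD_\tau)}\ge\eps^{\alpha_0}$. By Proposition \ref{propite}, the values of $\|w\|_{L^2(V_\tau)}$ for two triples differ by at most
\[
C\big(\|\theta-\theta'\|_7+\|h-h'\|_7+|\tau-\tau'|^{1/2}\big).
\]
A bounded set in $W^{m_0,\infty}$ of a cube of dimension at most four can be covered by $\exp(Cr^{-4/(m_0-7)})$ balls of radius $r$ in $W^{7,\infty}$, see \cite{KT}. So $\mathcal A_\eps$ contains a $c\eps^2$-net with at most $\exp(C\eps^{-8/(m_0-7)})$ elements.

Apply Proposition \ref{propball} to each element of the net. For small $\eps$, outside a set of measure $\exp(-\eps^{-\alpha_0}/2)$, we obtain
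\[
\|w\|_{L^2(V_\tau)}\ge\eps/2\quad\text{for every triple in }\mathcal A_\eps .
\]
By the Borel--Cantelli lemma, for almost every $f$ this holds for all dyadic $\eps\le\eps(f)$. Given $h$ with $\|h\|_{m_0}=1$, not zero on $\DD_\tau$, take the largest such $\eps$ with $\eps^{\alpha_0}\le\|h\|_{L^\infty(\DD_\tau)}$. This gives \eqref{eqlin}, and the general case follows by homogeneity.
\end{proof}

\section{The stability and convergence theorems}\label{sec-main}
For $\beta>0$ let $L^2_\beta=L^2(V;e^{-\beta t}dz)$. A point $\theta$ is \emph{stationary} for a function $\mcj$ on a convex set if $\mcj'(\theta)(\theta'-\theta)\ge0$ for all $\theta'$ in the set. Every local minimum is stationary. In this section $\DD_\tau$ is the diamond of $\theta^*$, and constants may depend on $f$ and $\alpha$.

\begin{theorem}\label{thmmain}
Let $\mu$ satisfy \eqref{eqCM} and let $0<\alpha<1$. There is $m$, depending only on $\alpha,\sigma,d$, with the following property. For $\mu$-almost every $f\in\mcb$ there is $C$ such that, for all $\theta^*\in\mcm^*_m$ and $\theta\in\mcm_m$,
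\begin{gather}
\|\theta-\theta^*\|_{L^\infty(\DD_\tau)}\le C\|L(\theta)-L(\theta^*)\|^\alpha_{L^2(V_\tau)},\qquad0<\tau\le T,\label{eqstab}\\
\|L(\theta)-L(\theta^*)-L'(\theta)(\theta-\theta^*)\|_{L^2_\beta}\le C\beta^{-1/4}\|L(\theta)-L(\theta^*)\|_{L^2_\beta},\qquad\beta>0.\label{eqcone}
\end{gather}
If $\beta\ge\beta_0:=(4C)^4$, every stationary point of $\frac12\|L(\theta)-L(\theta^*)\|^2_{L^2_\beta}$ on $\mcm_m$ is a global minimum and equals $\theta^*$ on $\DD_T$.
\end{theorem}

To describe the training, let $\mch$ be any Hilbert space of perturbations, of finite or infinite dimension, with $\|h\|_7\le\|h\|_\mch$. Let $\Theta\subset\mcm_m$ be a nonempty closed convex subset of $\theta^\circ+\mch$, of finite diameter $D_\Theta$. Given a record $u_{\rm obs}\in L^2(V)$, a depth $n$ and a step size $s$, put
\begin{equation}\label{eqgd}
\mcj(\theta)=\tfrac12\|L_n(\theta)-u_{\rm obs}\|^2_{L^2_\beta},\qquad\theta_{k+1}=\operatorname{Proj}_\Theta\big(\theta_k-s\nabla\mcj(\theta_k)\big).
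\end{equation}
The gradient and the projection are taken in $\mch$.

\begin{theorem}\label{thmtrain}
Let $\alpha,m,f,\beta_0$ be as in Theorem \ref{thmmain}, and let $\beta\ge\beta_0$. Let $\theta^*\in\mcm_m^*$ and $\|u_{\rm obs}-L(\theta^*)\|_{L^2(V)}\le\delta\le1$. Put
\[
\mathfrak e=\delta+2^{-n}+\inf_{\theta\in\Theta}\|\theta-\theta^*\|_7 .
\]
There are $s_0,C>0$, independent of $\theta^*,u_{\rm obs},\beta,n,\mch,\Theta$, such that for $0<s\le s_0$, every initial guess $\theta_0\in\Theta$ and every $k\ge1$,
\[
\|\theta_k-\theta^*\|_{L^\infty(\DD_T)}\le Ce^{\beta T/2}\Big(\frac{D_\Theta}{\sqrt{sk}}+\mathfrak e\Big)^\alpha .
\]
Every stationary point $\theta$ of $\mcj$ on $\Theta$ satisfies $\|\theta-\theta^*\|_{L^\infty(\DD_T)}\le Ce^{\beta T/2}\mathfrak e^\alpha$.
\end{theorem}

Three remarks are in order. The region in \eqref{eqstab} is the natural one, since changing the medium away from $\DD_\tau$ does not change the record on $V_\tau$. The condition on $a_3$ concerns only the true medium, and the iterates need not satisfy it. Finally, fix $\beta,s$ and a bound for $D_\Theta$. If the noise and the approximation error are $O(\eps^{1/\alpha})$, then accuracy $O(\eps)$ is reached with one example, depth $O(\log(1/\eps))$ and $O(\eps^{-2/\alpha})$ gradient steps.

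\begin{proof}[Proof of Theorem \ref{thmmain}]
Choose $0<\vartheta\le1/7$ with $1/(1+\vartheta)\ge\alpha$, and take $m\ge m_0/(\alpha_0\vartheta)$. Let $f$ be as in Theorem \ref{thmlin}. Put $h=\theta-\theta^*$ and
\begin{gather*}
X(\tau)=\|h\|_{L^\infty(\DD_\tau)},\qquad E(\tau)=\|L(\theta)-L(\theta^*)\|^2_{L^2(V_\tau)},\\
R=L(\theta)-L(\theta^*)-L'(\theta)h .
\end{gather*}
We claim that, uniformly in $\tau$,
\begin{equation}\label{eqclaim}
X(\tau)^{1+\vartheta}\le CE(\tau)^{1/2},\qquad\|R\|^2_{L^2(V_\tau)}\le CE(\tau)^{3/2}.
\end{equation}

\emph{Step 1: small $X$.} Suppose $0<X=X(\tau)\le X_0$, where $X_0$ is a small constant. Apply Lemma \ref{lemcut} with $r=X^{1/m}$. Then $\|\tilde h\|_{m_0}\le CX^{1-\alpha_0\vartheta}$, and $\theta^*+s\tilde h\in\mck$ for $0\le s\le1$. We first show that
\begin{equation}\label{eqsame}
L(\theta^*+sh)=L(\theta^*+s\tilde h)\quad\text{on }V_\tau,\qquad0\le s\le1 .
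\end{equation}
Let $\rho_s$ be the distance to $\omega$ for $\theta^*+sh$, and let $\rho=\rho_0$. On the $r$-neighborhood of $\{\rho\le\tau/2\}$ we have $|h_0|\le Cr^m$, so the two notions of length agree up to a factor $1+O(r^m)$. A path from $\overline\omega$ of perturbed length at most $\tau/2$ cannot leave this neighborhood, since its first exit point would satisfy $\rho\le\tau/2+Cr^m$. Hence $\rho\le\rho_s+Cr^m$ on $\{\rho_s\le\tau/2\}$. Moving points towards $\omega$ along minimal segments, we see that the diamond of $\theta^*+sh$ is within $Cr^m<r$ of $\DD_\tau$. Thus $h=\tilde h$ near that diamond, and \eqref{eqsame} follows.

Since $\tilde h=h$ on $\DD_\tau$, \eqref{eqlin} gives
\[
X\le C\|L'(\theta^*)\tilde h\|_{L^2(V_\tau)}^{\alpha_0}X^{(1-\alpha_0)(1-\alpha_0\vartheta)},
\]
and so $\|L'(\theta^*)\tilde h\|_{L^2(V_\tau)}\ge cX^{1+\vartheta}$. By \eqref{eqsame} and Proposition \ref{propite}(2),
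\[
\|L(\theta)-L(\theta^*)-L'(\theta^*)\tilde h\|_{L^2(V_\tau)}+\|R\|_{L^2(V_\tau)}\le C\|\tilde h\|_7^2\le CX^{2-2\vartheta}.
\]
As $2-2\vartheta\ge\frac32(1+\vartheta)$, both inequalities in \eqref{eqclaim} follow when $X_0$ is small. If $X=0$, we use Lemma \ref{lemcut} and \eqref{eqsame} with $r\to0$, and obtain $E(\tau)=0$ and $R=0$ on $V_\tau$.

\emph{Step 2: large $X$.} The function $X(\tau)$ is nondecreasing, and $X(0)=0$. It is continuous by Lemma \ref{lemgeo}(1). If $X(\tau)>X_0$, choose $\tau'<\tau$ with $X(\tau')=X_0$. Step 1 gives $E(\tau)\ge E(\tau')\ge c$. Since $X$ and $R$ are bounded, \eqref{eqclaim} holds in this case too. This proves \eqref{eqstab}.

\emph{Step 3: the weight.} Extend $E$ by the constant $E(T)$ for $\tau>T$. Then $E(0)=0$, and $0\le E'\le C$ because the solutions are bounded. Let $d\pi=\beta e^{-\beta\tau}d\tau$ on $(0,\infty)$. By Fubini's theorem and \eqref{eqclaim},
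\[
\|L(\theta)-L(\theta^*)\|^2_{L^2_\beta}=\int E\,d\pi,\qquad\|R\|^2_{L^2_\beta}\le C\int E^{3/2}d\pi .
\]
Integration by parts gives
\[
\int E^2d\pi=\frac2\beta\int EE'\,d\pi\le\frac C\beta\int E\,d\pi .
\]
By the Cauchy--Schwarz inequality, $\int E^{3/2}d\pi\le C\beta^{-1/2}\int E\,d\pi$. This is \eqref{eqcone}.

For $\beta\ge\beta_0$, \eqref{eqcone} shows that the derivative of the cost at $\theta$ in the direction $\theta^*-\theta$ is at most $-\frac34\|L(\theta)-L(\theta^*)\|^2_{L^2_\beta}$. At a stationary point the cost therefore vanishes, and \eqref{eqstab} gives $\theta=\theta^*$ on $\DD_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmtrain}]
Choose $\theta^\sharp\in\Theta$ with $\|\theta^\sharp-\theta^*\|_7\le\mathfrak e$. For $\theta\in\Theta$ let $r=L_n(\theta)-u_{\rm obs}$. By Proposition \ref{propite}, in the norm of $L^2_\beta$,
\[
L(\theta)-L(\theta^*)=r+O(\mathfrak e),\qquad L_n'(\theta)(\theta-\theta^\sharp)=L'(\theta)(\theta-\theta^*)+O(\mathfrak e).
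\]
Together with \eqref{eqcone}, this gives
\begin{equation}\label{eqstar}
(\nabla\mcj(\theta),\theta-\theta^\sharp)_\mch\ge\tfrac34\|r\|^2_{L^2_\beta}-C\mathfrak e\|r\|_{L^2_\beta}\ge\mcj(\theta)-C\mathfrak e^2 .
\end{equation}
At a stationary point the left side is nonpositive, so $\mcj\le C\mathfrak e^2$ there.

Proposition \ref{propite} also shows that $\|\nabla\mcj\|_\mch^2\le C\mcj$ and that $\nabla\mcj$ is Lipschitz on $\Theta$. The constants are independent of $n$ and $\beta$, since $e^{-\beta t}\le1$. By the variational inequality for the projection,
\[
\mcj(\theta_{k+1})\le\mcj(\theta_k)-(s^{-1}-C)\|\theta_{k+1}-\theta_k\|_\mch^2 .
\]
So $\mcj(\theta_k)$ is nonincreasing if $s_0$ is small. The projection is nonexpansive and fixes $\theta^\sharp$. Hence \eqref{eqstar} gives, for small $s_0$,
\[
\|\theta_{k+1}-\theta^\sharp\|_\mch^2\le\|\theta_k-\theta^\sharp\|_\mch^2-s\mcj(\theta_k)+Cs\mathfrak e^2 .
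\]
Summing and using monotonicity, we find $\mcj(\theta_k)\le D_\Theta^2/(sk)+C\mathfrak e^2$. Finally, for every $\theta\in\Theta$,
\[
\|L(\theta)-L(\theta^*)\|_{L^2(V)}\le e^{\beta T/2}(2\mcj(\theta))^{1/2}+C\mathfrak e .
\]
Both assertions now follow from \eqref{eqstab}.
\end{proof}

\end{document}
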